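# The Price of Demoting Ambiguous Samples: How Badly Deep Ensemble Can Fail in Selective Classification with Calibrated Members

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Ensemble lowers its confidence where its members diverge, and this is known to help at low coverage when the members are overconfident on such samples. We ask how much the same mechanism can cost when every member is calibrated and the members may be arbitrarily dependent. If $M$ members have mean area under the generalized risk-coverage curve (AUGRC) at most $\varepsilon\le1/4$, the worst AUGRC of their ensemble is $\Theta(\min\{\sqrt M\,\varepsilon,\varepsilon^{3/4}\})$. For $K$ classes and unrestricted $M$, it is asymptotic to $(2-2/K)^{1/4}\varepsilon^{3/4}$ as $\varepsilon\to0$. We also find the exact asymptotics for the usual AURC. The loss depends on the choice of average. For fixed $K$, the power mean of order $r$ keeps the AUGRC ratio bounded in $M$ exactly when $|r|<1/2$. Logit averaging has worst-case ratio $\Theta(\sqrt K)$ for $M\ge2$, and a vote weighted by log-odds has ratio at most $e$ for all $M$ and $K$.

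## 1 Introduction

A selective classifier answers the inputs on which it is most confident and rejects the others. Deep Ensemble [2], which averages the predictive probabilities of several models, is a strong method for this task. Ding, Cao and Luo [1] trace its success to the *top-ambiguity* samples, on which the members diverge. Averaging moves these samples down the confidence ranking. Under their assumptions, this gives the ensemble a lower selective risk than a member at all small coverages.

Those assumptions imply that the member's error rate stays bounded away from zero as its confidence tends to one [1, Eq. (A.22)]. No calibrated model behaves in this way. Averaging demotes ambiguous samples whether or not there is any overconfidence to correct, which raises our question:

*If the members are already calibrated, how much can this demotion cost, and can the cost be avoided without losing the benefit?*

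Known results suggest a small cost. Averaging probabilities never increases the mean log loss or Brier score, and a majority vote at most doubles the mean error rate. For selective classification, we show that no constant factor suffices. We call the worst ratio between the ensemble's AUGRC and the members' mean AUGRC the *price* of a pooling rule. The worst case is taken over calibrated members with arbitrary dependence. Our contributions are as follows.

- **Deep Ensemble has price $\Theta(\sqrt M)$.** As $M$ grows, it can turn an AUGRC of $\varepsilon$ into one of order $\varepsilon^{3/4}$, and no more. We find the leading constant as $\varepsilon\to0$, for both AUGRC and AURC. It is attained in the limit by members with independent random seeds, whose ensemble is far more accurate than each of them (Theorem 1).
- **Power means have a phase transition at $|r|=1/2$.** For fixed $K$ and $r$, the price is of order $1$ below this point, $\sqrt{\log M}$ at it, and $M^{1-1/(2|r|)}$ above it (Theorem 2).
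- **A simple vote has price at most $e$**, whereas logit averaging has price $\Theta(\sqrt K)$ for $M\ge2$ (Theorem 3). For overconfident members as in [1], the vote keeps the low-coverage gain (Proposition 1).

## 2 Related Work

**Selective classification.** The closest work is [1], whose theorem concerns small coverages and overconfident members. We compare whole curves through AURC [3] and AUGRC [4]. The pairwise form of AUGRC that we use appears in [4], and as the SELE loss in [5].

**Guarantees for ensembles.** Jensen's inequality covers convex losses [6]. For the factor two of the majority vote and its refinements, see [7]. Razafindralambo et al. [8] show that the normalized power mean always does at least as well as the average member in log-likelihood exactly when $0\le r\le1$. Theorem 2 gives a different range for selective classification, one that excludes $r=1$.

**Pooling calibrated forecasts.** Linear pools of distinct calibrated forecasts are uncalibrated [9]; see [10] for neural networks. This does not by itself determine the risk-coverage curve, which depends only on predictions and on the order of confidences. Robust aggregation [11, 12] studies expected losses of individual decisions. Log-odds weights are the classical optimal weights for conditionally independent binary voters [13, 14]. We do not claim the idea of that vote, only its guarantee under dependence.

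**Techniques.** Bounding the tail of a dependent average by a convex function is standard. In the merging of p-values by power means, a constant $e$ and a logarithmic critical case also occur [15]. Lemma 2 is a quasi-triangle inequality in a Lorentz space, and its critical case is of the kind studied by Sjögren [16]. We prove it directly.

## 3 Problem Formulation

Let $(x,y)$ be a random sample with $y\in\{1,\dots,K\}$ and $K\ge2$. A prime denotes an independent copy. A selective classifier $(f,\kappa)$ accepts samples in decreasing order of the confidence $\kappa$, breaking ties at random. Its selective risk $R(\phi)$ is its error rate on the accepted samples at coverage $\phi$. We write

$$\mathrm{AURC}=\int_0^1R(\phi)\,d\phi,\qquad A=\mathrm{AUGRC}=\int_0^1\phi R(\phi)\,d\phi .$$

The rank of an independent sample is uniform, so

$$A=P(f\ne y,\ \kappa>\kappa')+\tfrac12P(f\ne y,\ \kappa=\kappa').\tag{1}$$

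Thus $2A$ is the probability that the more confident of two samples is misclassified.

**Members.** Member $i\in\{1,\dots,M\}$ outputs a probability vector $\pi_i$. It predicts $f_i=\arg\max_k\pi_i^k$, with a fixed tie rule, and has confidence $\kappa_i=\max_k\pi_i^k$. We call $U_i=1-\kappa_i$ its *doubt*, and put $\ell_i=1-\pi_i^y$. As in [1], a sample is *definite* if all members give the same output, and *ambiguous* otherwise. Except in Proposition 1, our only assumption is the following.

**Assumption 1 (Calibration).** $P(y=k\mid\pi_i)=\pi_i^k$ for all $i$ and $k$.

In particular, $P(f_i\ne y\mid U_i)=U_i$, and $\pi_i^y>0$ almost surely.

A bar denotes the average over members. The subscript $*$ denotes a member drawn uniformly and independently of the sample. For a variable $V\ge0$, let $T_V(t)=P(V>t)$. We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and $\|\cdot\|_I$ for that of $L^2(I)$.

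By (1), $2A_i=\mathbb E\min(U_i,U_i')=\|T_{U_i}\|^2$. With $S:=T_{U_*}$, convexity and the Cauchy–Schwarz inequality give

$$(\mathbb EU_*)^2\le\|S\|^2\le2\bar A.\tag{2}$$

Since $\ell_i=U_i$ whenever member $i$ is right, we also have

$$T_{\ell_*}\le S+\mathbb EU_*\ \text{ on }[0,1],\qquad \mathbb E\ell_*\le2\,\mathbb EU_*,\qquad\|T_{\ell_*}\|\le2\|S\|.\tag{3}$$

**Pooling rules.** For $v\in[0,\infty)^M$, let $\langle v\rangle_r=(\frac1M\sum_iv_i^r)^{1/r}$, and let $\langle v\rangle_0$ be the geometric mean. For $r\le0$, the mean is zero if an entry is zero. The *ensemble of order $r$* outputs the probability vector

$$\pi_E^k\propto\langle(\pi_1^k,\dots,\pi_M^k)\rangle_r ,$$

from which $f_E$, $\kappa_E$ and $U_E$ are defined as for a member. Order $1$ is Deep Ensemble, and order $0$ is logit averaging.

**Definition 1.** For given $M$ and $K$, the *price* of a pooling rule is the least $C$ such that its AUGRC is at most $C\bar A$ for every task and all members satisfying Assumption 1.

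## 4 Analysis

All proofs are in Appendix A.

### 4.1 The Worst Case of Deep Ensemble

We first bound the mass of confident errors, $H(u):=P(f_E\ne y,\ U_E\le u)$.

**Lemma 1.** *Under Assumption 1, Deep Ensemble satisfies*

$$H(u)\le\int_0^\infty\Big(\frac32-\frac tu\Big)_+S(t)\,dt\quad\text{for }0<u\le\tfrac16,$$

*and $H(u)\le24\,\mathbb E\min(U_*,u)\le24\sqrt u\,\|S\|$ for all $u\ge0$.*

Confident errors are therefore rare. What matters is how many samples the ensemble ranks below them. Let $W_K(M,\varepsilon)$ be the supremum of the AUGRC of Deep Ensemble over all $K$-class tasks and all $M$ calibrated members with $\bar A\le\varepsilon$.

**Theorem 1.**

*(i) For all $K\ge2$, $M\ge1$ and $0<\varepsilon\le1/4$,*

$$\tfrac1{200}\min\{\sqrt M\varepsilon,\varepsilon^{3/4}\}\le W_K(M,\varepsilon)\le96\min\{\sqrt M\varepsilon,\varepsilon^{3/4}\}.$$

*(ii) Fix $K$ and let $c_K=(2-2/K)^{1/4}$. As $\varepsilon\to0$,*

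$$\sup_MW_K(M,\varepsilon)=(c_K+o(1))\,\varepsilon^{3/4}.$$

*If AURC replaces AUGRC for both the members and the ensemble, the supremum is $(\frac34c_K+o(1))\,\varepsilon^{3/4}\log(1/\varepsilon)$.*

*(iii) For each small $\varepsilon$, there are a task and a distribution over calibrated models with the following properties. All the models have the same risk-coverage curve, with AURC at most $\varepsilon$. Independently drawn members almost surely attain both asymptotic values in (ii) as $M\to\infty$. Each member has error rate $\Theta(\varepsilon^{1/2})$, while the limiting error rate of the ensemble is $\Theta(\varepsilon^{3/4})$.*

The extremal example works as follows. Each member hesitates on a fraction of order $\sqrt\varepsilon$ of the inputs, and different members hesitate on different inputs. Averaging turns this into a doubt of order $\sqrt\varepsilon$ on almost every input.

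Each member also reports a doubt of order $\sqrt\varepsilon$ on a fraction of order $\varepsilon^{1/4}$ of the inputs. Calibration then requires errors of mass about $\varepsilon^{3/4}$, and the members share these errors. The ensemble classifies every other input correctly, but it ranks the shared errors first.

### 4.2 Which Averages Have a Bounded Price?

For $\beta\ge0$, define

$$\rho_\beta(M)=\begin{cases}1,&\beta<1/2,\\ \sqrt{1+\lfloor\log_2M\rfloor},&\beta=1/2,\\ M^{1-1/(2\beta)},&\beta>1/2.\end{cases}$$

The AUGRC of a calibrated model is half the squared $L^2$ norm of a tail function. The next lemma bounds the growth of such a norm under averaging.

**Lemma 2.** *For each $\beta>0$ there is $C_\beta$ such that every random vector $O\in[0,\infty)^M$ satisfies $\|T_{\langle O\rangle_\beta}\|\le C_\beta\,\rho_\beta(M)\,\|T_{O_*}\|$.*

**Theorem 2.** *For calibrated members, the price of the ensemble of order $r\in\mathbb R$ is $\Theta(\rho_{|r|}(M))$, with constants depending only on $r$ and $K$. In particular, it is bounded in $M$ if and only if $|r|<1/2$.*

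The two sides fail for opposite reasons. For $r\ge1/2$, a few hesitant members demote correct predictions. For $r\le-1/2$, a few confident members promote wrong ones.

### 4.3 A Rule Whose Price Is Bounded in Both $M$ and $K$

Logit averaging lies in the bounded range, but its normalization can create confidence when there are many classes. We therefore use only each member's prediction and confidence. With $\log_+=\max(\log,0)$, put

$$z_i=\log_+\frac{\kappa_i}{1-\kappa_i},\qquad s^k=\frac1M\sum_{i=1}^Mz_i\,(2\cdot\mathbf 1_{f_i=k}-1).$$

The *log-odds vote* predicts $\arg\max_ks^k$ with confidence $1/(1+e^{-\max_ks^k})$. A calibrated member with infinite weight is almost surely right, so the scores are well defined. For $K=2$, the vote coincides with logit averaging.

**Theorem 3.** *For calibrated members:*

*(i) For all $M\ge2$ and $K\ge2$, the price of logit averaging lies between $\sqrt K/6$ and $33\sqrt K$.*

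*(ii) For all $M$ and $K$, the price of the log-odds vote is at most $e$. This bound needs only $P(f_i=y\mid\kappa_i)=\kappa_i$. For $M=K=2$, the price is at least $2$.*

A bounded price alone would be of little use, since one could keep a single member. The vote also retains the benefit found in [1]. The next statement drops Assumption 1 and takes the hypotheses of [1] in the form that the proof needs. Let $a=0$ on definite samples and $a=1$ on ambiguous ones.

**Proposition 1.** *Let $M\ge2$. Suppose that, given $a=1$, each vector $(\pi_1^k,\dots,\pi_M^k)$ has a bounded density. Suppose also that, as $t\to1^-$ and for $j=0,1$,*

$$\frac{P(\kappa_1\ge t,\ a=j)}{1-t}\to\lambda_j\in(0,\infty),\qquad P(f_1\ne y\mid\kappa_1\ge t,\ a=j)\to\gamma_j,$$

*where $\gamma_0<\gamma_1$. Then the log-odds vote has a lower selective risk than member 1 at all sufficiently small coverages.*

## 5 Conclusion

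Demoting ambiguous samples can correct overconfidence, but with calibrated members it can cost Deep Ensemble a factor of order $\sqrt M$ in AUGRC. The log-odds vote keeps the correction and limits the cost to $e$.

These are worst-case results under exact calibration. We report no experiments and do not claim that trained networks approach the extremal examples. Theorems 2 and 3 concern AUGRC, and their upper bounds pass to AURC with a logarithmic factor through (A.4). The best constant for the vote, which lies in $[2,e]$, remains open.

## A Proofs

### A.1 Proof of Lemma 1

Let $0<u\le1/6$. Put $w_i=1-\max_{k\ne y}\pi_i^k$ and $\psi(w)=(\frac32-\frac w{2u})_+$. If $f_E\ne y$ and $U_E\le u$, then $\bar w\le u$. Since $\psi$ is convex and nonincreasing with $\psi(u)=1$, we get $H(u)\le\mathbb E\psi(w_*)$.

If $\psi(w_i)>0$, then $w_i<1/2$, so member $i$ is wrong and $w_i=U_i$. Calibration gives

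$$H(u)\le\mathbb E[U_*\psi(U_*)]=\int_0^{3u}\Big(\frac32-\frac tu\Big)S(t)\,dt,$$

which proves the first claim.

The weight $(\frac32-\frac tu)_+$ is at most $\frac32$ and has integral $\frac98u\le\frac32u$. As $S$ is nonincreasing, $H(u)\le\frac32\int_0^uS=\frac32\mathbb E\min(U_*,u)$. Letting $u\to0$ gives $H(0)=0$.

Now let $u>1/6$. An error of the ensemble forces $\bar\ell\ge1/2$. By Markov's inequality and (3),

$$H(u)\le4\,\mathbb EU_*\le24\,\mathbb E\min(U_*,u).$$

Finally, $\int_0^uS\le\sqrt u\,\|S\|$. □

### A.2 Two Constructions (Preparing for Theorems 1 and 2)

We use two labels and give all other labels probability zero. Let $y$ be uniform on the two labels and independent of $(\ell_1,\dots,\ell_M)$. The input is the resulting list of outputs.

A *level* $(v,m)$, with $v\le1/2$, consists of mass $m(1-v)$ at $\ell=v$ and mass $mv$ at $\ell=1-v$. If the law of $\ell_i$ is a sum of levels, then member $i$ is calibrated by Bayes' rule. Each level contributes $m\mathbf 1_{[0,v)}$ to $S$.

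All members will have the same law, so $\bar A=\frac12\|S\|^2$. We list the levels with $v>0$ and put the remaining mass at $v=0$.

The members are coupled through *cells*. In a cell of mass $h$, a uniformly random set of $n$ members takes one value of $\ell$, and the other members take a second value. This uses mass $hn/M$ and $h(1-n/M)$ of the two values. All unused mass is placed on definite samples, where the ensemble equals a member. In both constructions below, enough mass is available whenever the cells and the listed levels have total mass at most one.

The parameters are a set $J\subseteq\{1,\dots,M\}$ and numbers $u,h,m>0$.

**Construction I (order $r=\beta>0$).** For $n\in J$, let $v_n=u(M/n)^{1/\beta}$, and require $v_n\le1/4$. Use the levels $(v_n,2hn/M)$ and $(u/2,m)$. For each $n\in J$, use a cell of mass $h$ in which $n$ members have $\ell=v_n$ and the others have $\ell=0$.

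On each cell, $\langle\ell\rangle_r=u$ and $\langle1-\ell\rangle_r\in[3/4,1]$. Hence $U_E\ge u/(1+u)>u/2$. The level $(u/2,m)$ supplies definite errors of mass $mu/2$, which outrank all the cells. By (1) and $\frac12\|g_1+g_2\|^2\le\|g_1\|^2+\|g_2\|^2$,

$$A_E\ge\frac{muh|J|}2,\qquad\bar A\le\frac{m^2u}2+4h^2u\,\Sigma_+,\tag{A.1}$$

where

$$\Sigma_+=\sum_{n,n'\in J}\frac{nn'}{M^2}\Big(\frac M{\max(n,n')}\Big)^{1/\beta}.$$

**Construction II (order $r=-\beta<0$).** Require $u\le1/8$, and let $v_n=u(n/M)^{1/\beta}$ for $n\in J$. Use the levels $(v_n,hn/(Mv_n))$, $(1/2,h|J|)$ and $(2u,m)$. For each $n\in J$, use a cell of mass $h$ in which $n$ members have $\ell=1-v_n$ and the others have $\ell=1/2$.

On each cell, $\langle1-\ell\rangle_r\le u$ and $\langle\ell\rangle_r\ge1/2$. The ensemble is thus wrong with doubt below $2u$, so the cells outrank the definite samples of the level $(2u,m)$. Splitting $S$ into three parts gives

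$$A_E\ge mh|J|,\qquad\bar A\le\frac32\Big(2um^2+\frac{h^2|J|^2}2+\frac{h^2}u\Sigma_-\Big),\tag{A.2}$$

where

$$\Sigma_-=\sum_{n,n'\in J}\Big(\frac{nn'}{M^2}\Big)^{1-1/\beta}\Big(\frac{\min(n,n')}M\Big)^{1/\beta}.$$

### A.3 Proof of Theorem 1

By (1), $A_E\le\mathbb EH(U_E)$. Moreover, $U_E\le\bar\ell$.

**Step 1.** We prove the upper bound in (i). By Lemma 1 and the subadditivity of $t\mapsto\min(U_*,t)$,

$$A_E\le24M\,\mathbb E\min(U_*,\ell_*'/M)=24M\int_0^\infty S(t)\,T_{\ell_*}(Mt)\,dt\le24\sqrt M\,\|S\|\,\|T_{\ell_*}\|.$$

By (2) and (3), this is at most $96\sqrt M\varepsilon$. Lemma 1 and Jensen's inequality also give

$$A_E\le24\|S\|\sqrt{\mathbb E\ell_*}\le24\sqrt2\,(2\varepsilon)^{3/4}\le58\,\varepsilon^{3/4}.$$

**Step 2.** We prove the lower bound in (i). Let $n=\lceil M\sqrt\varepsilon\rceil$ and $d=M/n\ge1$. Then

$$\tfrac12\min(M,\varepsilon^{-1/2})\le d\le\varepsilon^{-1/2}.$$

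Apply Construction I with $\beta=1$, $J=\{n\}$, $u=1/(4d)$, $h=d\sqrt\varepsilon/4$ and $m=h/\sqrt d$. The total mass is at most $4h\le1$. Also, $\Sigma_+=1/d$ and $m^2u=\varepsilon/64$.

By (A.1), $\bar A\le\frac92m^2u\le\varepsilon$ and $A_E\ge\sqrt d\,\varepsilon/128$. This suffices because $128\sqrt2<200$.

**Step 3.** We prove the upper bounds in (ii). Let $q=1-1/K$, so that $U_*\le q$. Calibration gives

$$\mathbb E[\pi_*^y\mid\pi_*]=\sum_k(\pi_*^k)^2\ge(1-U_*)^2+\frac{U_*^2}{K-1}=1-2U_*+\frac{U_*^2}q.\tag{A.3}$$

Take $\varepsilon$ so small that $\eta:=\varepsilon^{1/4}\le1/4$. Put $\sigma_0=\|S\|_{(0,\eta)}$ and $\sigma_1=\|S\|_{(\eta,1)}$. By (A.3) and Cauchy–Schwarz,

$$\mathbb EU_E\le\mathbb E\ell_*\le\int_0^q2(1-t/q)S(t)\,dt\le\sqrt{4q/3}\,\sigma_1+2\sqrt\eta\,\sigma_0 .$$

For $u\le2\eta/3$, the weight in Lemma 1 is supported in $[0,\eta]$ and has squared norm $9u/8$. Hence $H(u)\le\sqrt{9u/8}\,\sigma_0$. For $u>2\eta/3$, Lemma 1 gives $H(u)\le24u\sqrt{3\varepsilon/\eta}$. Therefore

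$$\begin{aligned}A_E&\le\sqrt{9/8}\,\sigma_0\sqrt{\mathbb EU_E}+24\sqrt{3\varepsilon/\eta}\;\mathbb EU_E\\&\le\sqrt{9/8}\,(4q/3)^{1/4}\sigma_0\sqrt{\sigma_1}+O(\varepsilon^{13/16}),\end{aligned}$$

uniformly in $M$. Subject to $\sigma_0^2+\sigma_1^2\le2\varepsilon$, the main term is largest at $\sigma_0^2=4\varepsilon/3$ and $\sigma_1^2=2\varepsilon/3$. There it equals $(2q)^{1/4}\varepsilon^{3/4}=c_K\varepsilon^{3/4}$.

For any selective classifier, $\phi R(\phi)$ is nondecreasing and $1/\phi$ is decreasing. Let $0<\delta<1$ with $\delta\ge A$. Using $R\le1$ on $(0,\delta)$ and Chebyshev's integral inequality on $(\delta,1)$, we obtain

$$A\le\mathrm{AURC}\le\delta+\frac\delta{1-\delta}\log\frac1\delta.\tag{A.4}$$

Members with mean AURC at most $\varepsilon$ thus have $\bar A\le\varepsilon$. The AURC bound follows by taking $\delta$ to be the bound just proved for $A_E$.

**Step 4.** We define the law of one extremal member. Let

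$$b=\sqrt{2q\varepsilon},\qquad\alpha_1=\sqrt{2\varepsilon/q},\qquad\alpha_0=2\sqrt{\varepsilon/b}.$$

Draw a top label uniformly. Independently, draw a doubt $U$ as follows:

- with probability $\alpha_1$, uniformly from $(0,q)$ (a *hard* draw);
- with probability $\alpha_0$, uniformly from $(0,b)$ (an *easy* draw);
- otherwise, $U=0$.

Let $\pi$ give $1-U$ to the top label and $U/(K-1)$ to each other label. Draw $y$ from $\pi$. This law is calibrated, and

$$\|S\|^2=\frac{\alpha_1^2q}3+\frac{\alpha_0^2b}3+O(\alpha_0\alpha_1b)=2\varepsilon+O(\varepsilon^{5/4}).$$

The selective risk is zero up to coverage $1-\alpha_0-\alpha_1=1-o(1)$. Both areas are therefore $(1+o(1))\varepsilon$. The error rate is $\mathbb EU=\Theta(\sqrt\varepsilon)$.

Let $F$ be the event that the draw is easy and the top label is wrong. Then

$$P(F)=\alpha_0b/2=c_K\varepsilon^{3/4},\qquad\mathbb E[U\mid F]=2b/3.$$

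Equality holds in (A.3) for this law. Counting only the hard draws and using $P(F^c)<1$, we get

$$\mathbb E[1-\pi^y\mid F^c]>\alpha_1(q-q/3)=2b/3.$$

By (3), this conditional mean is also $O(\sqrt\varepsilon)$, so it is below $1/2$ for small $\varepsilon$.

Let the *type* $\omega$ record $y$, whether $F$ occurs, and the top label if it does. By symmetry among the labels, the vector $\mathbb E[\pi\mid\omega]$ predicts wrongly with doubt $2b/3$ on $F$. On $F^c$, it predicts correctly with a strictly larger constant doubt.

**Step 5.** We realize this law with independent seeds. Let the input be $x=(\omega,\xi)$, where $\xi$ is uniform on $[0,1)$ and independent of $\omega$. The label is the one recorded in $\omega$.

For each of the finitely many types, choose a measurable map $g_\omega$ that sends the uniform law to the law of $\pi$ given $\omega$. The model with seed $\theta\in[0,1)$ outputs $g_\omega(\xi+\theta\bmod1)$. For every seed, this output and the label have the joint law of Step 4.

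Draw the seeds independently and uniformly. By the strong law and Fubini's theorem, almost surely $\pi_E\to\mathbb E[\pi\mid\omega]$ for almost every input. Fix a threshold $t$ strictly between the two limiting confidences. Both $\{f_E\ne y\}$ and $\{\kappa_E\ge t\}$ then differ from $F$ by sets of vanishing probability.

It follows that $\phi R_E(\phi)\to\min(\phi,P(F))$. By dominated convergence,

$$A_E\to P(F)-\tfrac12P(F)^2,\qquad\mathrm{AURC}_E\to P(F)\Big(1+\log\frac1{P(F)}\Big).$$

Replacing $\varepsilon$ by a suitable $(1-o(1))\varepsilon$ makes both member areas at most $\varepsilon$. This proves (iii) and the lower bounds in (ii). □

### A.4 Proof of Lemma 2

Let $V_i=O_i^\beta$ and $\zeta=\langle O\rangle_\beta$, so that $\zeta^\beta=\bar V$. For $w>0$, we have $\min(\bar V,w)\le\frac1M\sum_i\min(V_i,Mw)$. Jensen's inequality then gives, for $0<v<w$,

$$\int_v^wT_{\bar V}=\mathbb E(\min(\bar V,w)-v)_+\le\mathbb E(\min(V_*,Mw)-v)_+=\int_v^{Mw}T_{V_*}.\tag{A.5}$$

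Since $T_{\bar V}$ is nonincreasing, it follows that

$$vT_{\bar V}(v)\le2\int_{v/2}^{Mv}T_{V_*}.\tag{A.6}$$

Equivalently, $T_\zeta(t)\le2\int_{1/2}^MT_{O_*}(s^{1/\beta}t)\,ds$. By Minkowski's inequality,

$$\|T_\zeta\|\le2\|T_{O_*}\|\int_{1/2}^Ms^{-1/(2\beta)}ds,$$

which proves the lemma for $\beta\ne1/2$.

Now let $\beta=1/2$ and $M\ge2$, the case $M=1$ being trivial. For $j\in\mathbb Z$, put $I_j=[M^j,M^{j+1})$ and $\tilde I_j=[M^{j-1},M^{j+2})$. By (A.6), (A.5) and Cauchy–Schwarz,

$$\int_{I_j}vT_{\bar V}(v)^2dv\le2\Big(\int_{\tilde I_j}T_{V_*}\Big)^2\le6\log M\int_{\tilde I_j}vT_{V_*}(v)^2dv.$$

Every $v>0$ lies in three of the intervals $\tilde I_j$. Summing over $j$ and substituting $t=v^2$ yields $\|T_\zeta\|^2\le18\log M\,\|T_{O_*}\|^2$. □

### A.5 Bounds on Odds (Preparing for Theorems 2 and 3)

Let $O_i=\ell_i/(1-\ell_i)$ and $O_E=(1-\pi_E^y)/\pi_E^y$ be the odds against the true label. Suppose one sample is misclassified and is at least as confident as a second sample. Then

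$$1-\pi_E^y\ge\kappa_E\ge\kappa_E'\ge(\pi_E^y)',$$

which implies $O_EO_E'\ge1$. By (1), an ensemble of any order satisfies

$$2A_E\le P(O_EO_E'\ge1).\tag{A.7}$$

**Lemma A.1.** *Under Assumption 1, $\|T_{O_*}\|_{(0,1)}\le3\|S\|$ and $\|T_{O_*}\|\le4\sqrt K\|S\|$.*

*Proof.* For $t\le1$, the event $O_*>t$ implies $\ell_*>t/2$. By (3), $T_{O_*}(t)\le S(t/2)+\mathbb EU_*$, and (2) gives the first bound.

Let $t\ge1$. Given $\pi_*$, the probability of $O_*>t$ is the sum of the entries of $\pi_*$ that are below $1/(1+t)$. This sum is at most $K/t$. It is also at most $2U_*$, because it can include the top entry only if $U_*>1/2$. Thus $T_{O_*}(t)\le2\int_0^{K/(2t)}S$.

Hardy's inequality [17] states that $\int_0^\infty(\frac1v\int_0^vS)^2dv\le4\|S\|^2$. Substituting $v=K/(2t)$ gives $\|T_{O_*}\|_{(1,\infty)}^2\le8K\|S\|^2$. Finally, $9+8K\le16K$. □

**Lemma A.2.** *(a) If $X,Z\ge0$ are independent and $s>0$, then*

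$$P(XZ\ge s)\le\frac e{2\sqrt s}\|T_X\|\,\|T_Z\|.$$

*(b) For any random vector $V\in[0,\infty)^M$, with $T=T_{V_*}$,*

$$P(\langle V\rangle_0\langle V'\rangle_0\ge1)\le e\,\|T\|_{(0,1/e)}\|T\|_{(1/e,\infty)}\le\tfrac e2\|T\|^2.$$

*Proof.* For $c>0$, we have $\log_+(XZ/c)=\int_0^\infty\mathbf 1_{X>t}\mathbf 1_{Z>c/t}\,dt/t$. Taking $c=s/e^2$ gives

$$P(XZ\ge s)\le\frac12\mathbb E\log_+\frac{XZ}c=\frac12\int_0^\infty T_X(t)\,T_Z(c/t)\,\frac{dt}t.$$

The function $t\mapsto T_Z(c/t)/t$ has norm $\|T_Z\|/\sqrt c$, so Cauchy–Schwarz proves (a).

For (b), $\log(\langle V\rangle_0\langle V'\rangle_0)$ is the average of $\log(V_iV_j')$ over all $i,j$. By convexity of the positive part, the probability is at most

$$\frac12\mathbb E\log_+(e^2V_*V_*')=\frac12\int_0^\infty T(t)T(e^{-2}/t)\frac{dt}t=\int_0^{1/e}T(t)T(e^{-2}/t)\frac{dt}t.$$

The last equality uses the symmetry $t\mapsto e^{-2}/t$. Cauchy–Schwarz and the inequality of arithmetic and geometric means finish the proof. □

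### A.6 Proof of Theorem 2

Write $\beta=|r|$ and $\rho=\rho_\beta(M)$.

**Step 1.** We prove the upper bound for $r=0$. Hölder's inequality gives

$$O_E=\sum_{k\ne y}\prod_i(\pi_i^k/\pi_i^y)^{1/M}\le\langle O\rangle_0.$$

By (A.7), Lemma A.2(b), Lemma A.1 and (2),

$$A_E\le6e\sqrt K\,\|S\|^2\le33\sqrt K\,\bar A.\tag{A.8}$$

**Step 2.** For $r\ne0$, we show that only one of the two samples in (A.7) incurs the factor $\rho$. Put

$$p_i=\pi_i^y,\qquad Q=\frac{\langle\ell\rangle_r}{\langle p\rangle_r},\qquad\zeta=\langle O\rangle_\beta,\qquad\tau=\frac1K.$$

Since $\pi_i^k\le\ell_i$ for $k\ne y$, we have $O_E\le KQ$. Hence $2A_E\le P(QQ'\ge\tau^2)$.

Unless $Q=0$, the number $Q^\beta$ is a weighted mean of the $O_i^\beta$. The weights are $p_i^\beta$ if $r>0$, and $\ell_i^{-\beta}$ if $r<0$. They decrease with $O_i$, so Chebyshev's sum inequality gives $Q\le\zeta$.

Define

$$c=(1-2^{-\beta})(\tau/2)^\beta,\qquad\nu=\frac c{1+c}\le\frac12,\qquad D=2^{1+2/\beta}.$$

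Let $\mu$ be the $\lceil\nu M\rceil$-th largest of the $O_i$. Markov's inequality gives $T_\mu\le T_{O_*}/\nu$. We claim that

$$QQ'\ge\tau^2\quad\Longrightarrow\quad\max(\mu\zeta',\mu'\zeta)\ge\tau^2/D.\tag{A.9}$$

Firstly, let $r>0$. By symmetry, assume $Q\ge\tau$. The terms $\ell_i^\beta-Q^\beta p_i^\beta$ sum to zero, and each is at most $1$. If $O_i\le Q/2$, then $p_i\ge1/(1+Q/2)$, so the $i$-th term is at most

$$-(1-2^{-\beta})\Big(\frac Q{1+Q/2}\Big)^\beta\le-c.$$

At least a fraction $\nu$ of the members must therefore have $O_i>Q/2$. Thus $\mu\ge Q/2$, and $\mu\zeta'\ge\tau^2/2\ge\tau^2/D$.

Secondly, let $r<0$. At least half of the members have $\ell_i\le O_i\le\mu$, so $\langle\ell\rangle_r\le2^{1/\beta}\mu$. Also,

$$1/\langle p\rangle_r=\langle1+O\rangle_\beta\le2^{1+1/\beta}\max(1,\zeta).$$

Hence $Q\le D\mu\max(1,\zeta)$. If $\zeta\le1$, then $\tau^2\le D\mu\zeta'$, and the case $\zeta'\le1$ is symmetric. Otherwise, $\tau^2\le D^2(\mu\zeta')(\mu'\zeta)$, so one of the two products is at least $\tau/D\ge\tau^2/D$. This proves (A.9).

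By (A.9) and Lemma A.2(a),

$$A_E\le P(\mu\zeta'\ge\tau^2/D)\le\frac{e\sqrt D}{2\tau\nu}\|T_{O_*}\|\,\|T_\zeta\|.$$

Lemma 2, Lemma A.1 and (2) bound this by $C_{r,K}\,\rho\,\bar A$.

**Step 3.** We prove the lower bounds. Identical members give ratio $1$, which settles $\beta<1/2$.

For $\beta>1/2$, take $J=\{1\}$, so that $\Sigma_\pm=\rho^{-2}$. For $\beta=1/2$, let $J$ consist of the powers of two in $[1,M]$, so that $|J|=\rho^2$. Each term of $\Sigma_\pm$ is then $\min(n,n')/\max(n,n')$, and so $\Sigma_\pm\le3|J|$. In both cases,

$$\Sigma_\pm\le3|J|^2/\rho^2.$$

If $r>0$, use Construction I with small $u$ and $h$, and with $m=h|J|/\rho$. By (A.1), $A_E\ge\rho um^2/2$ and $\bar A\le\frac{25}2um^2$.

If $r<0$, use Construction II with $u=1/(8\rho^2)$, $m=h|J|/(u\rho)$ and small $h$. By (A.2), $A_E\ge\rho um^2$ and $\bar A\le9um^2$.

In either case, the price is at least $\rho/25$. □

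### A.7 Proof of Theorem 3

**Step 1.** We prove (i). The upper bound is (A.8). For $K\le3$, identical members give the lower bound. Otherwise, let $n=\lfloor K/2\rfloor\ge2$ and take $h>0$ small.

With probability $h$, a member gives $1/2$ to a uniform label $k$ and $1/(2n)$ to each label of a uniform $n$-set $B\not\ni k$. The label $y$ is drawn from this output. When $y=k$, we make the sample definite.

When $y\ne k$, we couple the members as follows. Given $k$ and $y$, choose uniformly two disjoint $(n-1)$-sets $B_1,B_2$ that avoid both labels. Member 1 uses $B=B_1\cup\{y\}$, and all others use $B=B_2\cup\{y\}$. This preserves each member's joint law with $y$. The geometric mean is supported on $\{k,y\}$, so the ensemble is wrong with doubt $1/(n+1)$ on mass $h/2$.

Add calibrated definite samples of mass $h\sqrt n$ with doubt $1/n$. On the remaining mass, let all members be certain and right. Then

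$$S=h\mathbf 1_{[0,1/2)}+h\sqrt n\,\mathbf 1_{[0,1/n)},\qquad\bar A\le\tfrac32h^2,\qquad A_E\ge\tfrac12h^2\sqrt n.$$

The ratio is at least $\sqrt n/3\ge\sqrt K/6$.

**Step 2.** We prove the upper bound in (ii). Let $L_i=z_i$ if $f_i=y$, and $L_i=-z_i$ otherwise. Then $s^y=\bar L$. For $k\ne y$, we have $s^k\le-\bar L$, since no member votes for both $k$ and $y$.

If one sample is misclassified and is at least as confident as a second, then

$$-\bar L\ge\max_ks^k\ge\max_k(s^k)'\ge\bar L'.$$

Put $V_i=e^{-L_i}$. By (1) and Lemma A.2(b),

$$2A_{\rm vote}\le P(\langle V\rangle_0\langle V'\rangle_0\ge1)\le\tfrac e2\|T_{V_*}\|^2=\tfrac e2\,\mathbb E\min(V_*,V_*').$$

Condition on $v=\min(U_*,1/2)$ and on its copy $v'$, and suppose $0<v\le v'$. With probability $1-v$, we have $V_*=v/(1-v)\le V_*'$. With probability $v$, we have $V_*=(1-v)/v\ge V_*'$. The conditional mean of $V_*'$ is $1$.

The conditional mean of $\min(V_*,V_*')$ is therefore $v+v=2\min(v,v')$. This formula also holds if $v=0$, and by symmetry if $v'<v$. Hence

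$$\mathbb E\min(V_*,V_*')\le2\|S\|^2\le4\bar A,$$

and $A_{\rm vote}\le e\bar A$. Both this argument and (2) use only $P(f_i=y\mid\kappa_i)=\kappa_i$.

**Step 3.** We prove the lower bound in (ii). Let $y$ be uniform on two labels. Let member $i\in\{1,2\}$ give the true label log-odds $\delta N_i$, where $(N_1,N_2)$ is independent of $y$ and

$$P(N_i=j)\propto e^{\delta j/2},\qquad j\in\{-n,\dots,n\}.$$

Both members are calibrated, so $\bar A\le1/4$. As $\delta\to0^+$, the total variation distance between the laws of $N_2$ and $-1-N_1$ tends to $1/(2n+1)$.

For large $n$ and small $\delta$, we can thus couple the members so that $N_1+N_2=-1$ with probability arbitrarily close to one. The vote is wrong on this event, so $A_{\rm vote}$ comes arbitrarily close to $1/2$. □

### A.8 Proof of Proposition 1

We follow the argument of [1], with a different tail estimate. Let $1/2<t<1$. If the vote predicts $k$ with confidence at least $t$, then

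$$\prod_i(1-\pi_i^k)\le\prod_{i:f_i=k}e^{-z_i}\le e^{-Ms^k}\le\Big(\frac{1-t}t\Big)^M.$$

Markov's inequality for $\prod_iv_i^{-3/4}$ shows that $\{v\in[0,1]^M:\prod_iv_i\le\delta\}$ has volume at most $4^M\delta^{3/4}$. The bounded densities and $M\ge2$ therefore give

$$P(\kappa_{\rm vote}\ge t,\ a=1)=O\big((1-t)^{3M/4}\big)=o(1-t).$$

On definite samples, the vote and member 1 accept the same samples at threshold $t$ and make the same predictions on them. As $t\to1^-$, the selective risk of the vote thus tends to $\gamma_0$. That of member 1 tends to

$$\frac{\lambda_0\gamma_0+\lambda_1\gamma_1}{\lambda_0+\lambda_1}>\gamma_0.$$

For both classifiers, the coverage is positive for every $t<1$ and tends to zero as $t\to1^-$. Acceptance at a small coverage $\phi$ is a mixture of $\{\kappa\ge t\}$ and $\{\kappa>t\}$, where $t\to1^-$ as $\phi\to0$. The second event is an increasing limit of events of the first kind. The same two limits therefore hold for $R(\phi)$ as $\phi\to0$. □
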